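# A quasi-polynomial approximation scheme for the stochastic Steiner tree problem with bounded cost uncertainty on minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the rooted two-stage stochastic Steiner tree problem with an explicit list of scenarios, each with its own terminals and its own edge costs. We assume that, within a scenario, the inflation factors of any two edges differ by at most a constant factor. For graphs excluding a fixed minor, we give a randomized $(1+\varepsilon)$-approximation that runs in quasi-polynomial time for every fixed $\varepsilon>0$. The number of scenarios, their overall inflation, and the correlation between terminals and costs are unrestricted.

The scheme rests on a decomposition of the recourse function by length scale and region, and on a theorem stating that the effect of a few first-stage paths on a distance can be described with polylogarithmically many bits, for all scenarios at once. Neither the assumption on the graph nor the one on the costs can be dropped, unless NP has randomized quasi-polynomial algorithms.

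**Keywords** Stochastic optimization, Steiner trees, approximation schemes, scenario reduction, minor-free graphs

## 1 Introduction

In the two-stage stochastic Steiner tree problem (SSTP), part of a network is built before the customers and the future prices are known, and the rest is added afterwards. We use the model of Leitner, Ljubić, Luipersbeck and Sinnl [15].

**Definition 1 (SSTP).** An instance consists of a connected graph $G=(V,E)$, a root $r$, nonnegative first-stage costs $c^0$, and a list $K$ of scenarios. Scenario $k$ has a probability $p^k>0$, nonnegative costs $c^k$, and terminals $T^k\ni r$. A solution consists of edge sets $F$ and $E^k$, $k\in K$, such that $F\cup E^k$ connects $T^k$. Its cost is $c^0(F)+\sum_kp^kc^k(E^k)$. The instance has *distortion at most* $\lambda$ if there are numbers $\sigma_k>0$ with
$$\sigma_kc^0_e\le c^k_e\le\lambda\sigma_kc^0_e\qquad\forall e\in E,\ k\in K.$$

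The decomposition methods of [15] reach small gaps on sparse networks with up to a thousand scenarios. In these benchmarks, second-stage costs are close to first-stage costs [16]. This raises the question of whether network structure and moderate cost uncertainty make near-optimal solutions provably accessible, however many scenarios there are.

*Our contribution* We give a positive answer, in quasi-polynomial time.

**Theorem 1** *Fix $h$, $\lambda$ and $\varepsilon>0$. There is a randomized algorithm for the SSTP with distortion at most $\lambda$ on $K_h$-minor-free graphs that returns a $(1+\varepsilon)$-approximate solution with probability at least $1/2$. On inputs of size $N$ it runs in time $\exp((\log N)^{C})$, where $C=C(h,\lambda,\varepsilon)$.*

The main step is a scenario reduction for graphs of small treewidth. We state it for unit first-stage costs, which can be arranged by subdividing edges.

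**Theorem 2** *Fix $\lambda$ and $\varepsilon$. Let $G$ have treewidth $\tau$, let $n=|V|+|E|$, and suppose that $c^0\equiv1$ and that the distortion is at most $\lambda$. There is a number $t\le\tau^2(\log(n|K|))^{C(\lambda,\varepsilon)}$ with the following property. Retain each scenario $k$ independently with probability $\min\{1,tp^k\sigma_k\}$, and divide its objective coefficient by this probability. With probability at least $4/5$, every $(1+2\varepsilon)$-approximate solution of the reduced instance can be converted, without using the discarded scenarios, into a $(1+O(\varepsilon))$-approximate first stage for the full instance.*

The expected number of retained scenarios is at most $t\sum_kp^k\sigma_k$.

The difficulty is that every scenario has its own metric. A good first stage may consist of many short fragments, and each scenario threads through them by its own detours. The set of fragments is too large to be described, and its rough shape does not determine what it is worth to a scenario. Section 2 overcomes this obstacle.

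*Outline* Section 2 deals with distances under uncertain costs. Section 3 decomposes the recourse function. Section 4 proves Theorems 1 and 2. Section 5 discusses the assumptions, and Section 6 concludes.

*Notation* Edges of cost zero are contracted. We put $w_k=p^k\sigma_k$ and $\ell^k=c^k/\sigma_k$, so that $c^0\le\ell^k\le\lambda c^0$. Let $R_k(F)$ be the least $\ell^k$-length of an edge set that connects $T^k$ together with $F$. For weights $\omega\in\mathbb R^K_{\ge0}$, let
$$\mathrm{OPT}(\omega)=\min_F\Big\{c^0(F)+\sum_k\omega_kR_k(F)\Big\}.$$
The given instance has optimum $\mathrm{OPT}(w)$.

Until Section 4.3 we assume $c^0\equiv1$. The graph distance is $d$, and $B(p,\rho)$ is the ball of radius $\rho$ around $p$. We assume $n=|V|+|E|\ge4$ and $\varepsilon\le1/10$, and we set
$$\eta=\varepsilon^2,\qquad\kappa=\lambda/\eta,\qquad W=\varepsilon^{-3}.$$
The lengths $\ell^k_F$ equal $\eta$ on $F$ and $\ell^k$ elsewhere. The associated distance $d^k_F$ satisfies $\eta d\le d^k_F\le\lambda d$. A path is *straight* if any two of its vertices that are $a$ edges apart on it have distance at least $a/\kappa$.

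The symbol $O(\cdot)$ hides absolute constants. The letter $C$ denotes constants that depend only on the fixed parameters and may change from line to line.

### 1.1 Related works

Exact methods and formulations for the SSTP are developed in [5,15,20], and a recent heuristic is given in [16]. Parameterized algorithms are exponential in the total number of terminals [13] or, on partial $k$-trees, in the number of scenarios [4].

Constant-factor approximations are known when all cost vectors are proportional [11,12]. For distortion $\lambda$ they give a ratio of $O(\lambda)$. Gupta, Hajiaghayi and Kumar [10] obtain a polylogarithmic ratio when all scenarios share one arbitrary second-stage cost vector. With unrestricted costs, the problem contains the group Steiner tree problem [17]. The deterministic problem has polynomial-time approximation schemes on planar [6] and minor-free graphs [14]. We know of no earlier approximation scheme that allows arbitrarily many scenarios with non-proportional costs, even on series-parallel graphs.

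The general sampling bound of Charikar, Chekuri and Pál [7] is polynomial in the network size, which is too large for dynamic programming. From their work we take the idea of estimating differences from an optimal solution. Connecting heavily used balls by LP rounding is in the spirit of [12]. Randomly shifted grids follow Arora [2], and the passage from Rademacher averages to uniform covers follows [19]. The reduction to small treewidth uses the embedding of Cohen-Addad, Le, Pilipczuk and Pilipczuk [8].

## 2 Distances under uncertain costs

The result of this section holds in every graph.

**Theorem 3** *Fix $m$ and $\xi\in(0,1]$. For every integer $L\ge1$ there is a set $\mathcal G_L\subset\mathbb R^K$ with $\log|\mathcal G_L|\le\log^C(n|K|)$ and the following property. If $F$ is contained in the union of $m$ straight paths and $d(x,y)\le L$, then some $g\in\mathcal G_L$ satisfies*
$$d^k_F(x,y)\le g(k)\le d^k_F(x,y)+\xi L\qquad\forall k\in K.\tag{1}$$

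For $\mathcal C\subset\mathbb R^K$, let $\operatorname{rad}(\mathcal C)$ be the least number such that
$$\mathbb E\sup_{g\in\mathcal C}\sum_{i=1}^{\nu}\chi_i\,g(k_i)\le\operatorname{rad}(\mathcal C)\sqrt\nu$$
for all $\nu$ and all $k_1,\dots,k_\nu\in K$, where the $\chi_i$ are independent uniform signs. We use two standard facts.

- A finite set $\mathcal C\subset[0,a]^K$ has $\operatorname{rad}(\mathcal C)\le a\sqrt{2\ln|\mathcal C|}$. This is Massart's lemma [18, Ch. 26].
- The sets $\{g+g'\}$ and $\{\min(g,g')\}$, where $g\in\mathcal C$ and $g'\in\mathcal C'$, both have $\operatorname{rad}$ at most $\operatorname{rad}(\mathcal C)+\operatorname{rad}(\mathcal C')$. For the minimum, write it as $\frac12(g+g')-\frac12|g-g'|$ and apply the contraction lemma [18, Ch. 26].

In particular, a shortest-path computation in a graph of constant size increases $\operatorname{rad}$ by at most a constant factor.

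**Lemma 1** *Theorem 3 holds with $\mathcal G_L$ replaced by a set $\mathcal C_L$ of unrestricted size that satisfies $\operatorname{rad}(\mathcal C_L)\le L\log^Cn$.*

*Proof* It suffices to treat $L\le n$. We use induction on $m$, for all $\xi$ at once. For $m=0$, take the at most $n^2$ vectors $(d^k_\emptyset(x,y))_k$ with $d(x,y)\le L$.

For $m\ge1$, let $Q$ be one of the paths and put $F'=F\setminus Q$. A $d_F^k$-shortest $x$–$y$ path has at most $\kappa L$ edges. Let $q_0,q_1,\dots$ be the shortest subpath of $Q$ that contains $Q\cap B(x,\kappa L)$. It has at most $2\kappa^2L$ edges. Extend this sequence to all integers by repeating its ends. If the intersection is empty, put $q_i=x$ for all $i$.

*Grids.* Let $\delta$ be a small constant with $1/\delta$ integral, and put $b=\delta^{-2}$ and $D=b^{1/\delta}$. For $u\in\{1,\dots,1/\delta\}$ define
$$\beta_0=1,\qquad\beta_j=b^uD^{j-1}\quad(j\ge1).$$
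Let $J$ be the largest index with $\beta_J\le\delta L$, or $0$ if there is none. For $a\in\{0,\dots,b-1\}$, the *$j$-grid* is $a\sum_{i=1}^J\beta_i/b+\beta_j\mathbb Z$. Its consecutive points bound the *$j$-cells*. Each cell has at most $D$ children, and a constant number of $J$-cells cover $[0,\lceil2\kappa^2L\rceil]$.

Build an auxiliary graph on $x$, $y$ and the integers in these $J$-cells, where $i$ represents $q_i$. It has the following edges.

- A *step* joins $i$ and $i+1$. Its length is $\ell^k_F(q_iq_{i+1})$, or zero if $q_i=q_{i+1}$.
- For $j<J$, a *jump* joins any two $j$-grid points of the same $(j+1)$-cell.
- A *top jump* joins any two among $x$, $y$ and the $J$-grid points.

Both kinds of jumps have the $d^k_{F'}$-distance of their ends as length. Every $x$–$y$ path in this graph has length at least $d^k_F(x,y)$.

*Accuracy.* Fix $k$ and cut a $d^k_F$-shortest path at the vertices $q_i$. If it meets none of them, the top jump from $x$ to $y$ suffices. Otherwise it consists of an initial part, a final part, steps, and excursions that use no edge of $Q$. The *span* of an excursion from $q_i$ to $q_{i'}$ is $|i-i'|$. Since $Q$ is straight, the spans sum to at most $\kappa^2L$.

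Choose $u$ and $a$ uniformly at random. Discard an excursion if its span lies in $(\delta\beta_j,\beta_j/\delta]$ for some $j\ge1$. This happens for at most one value of $u$.

For any other excursion, let $j\le J$ be the largest index such that $j=0$ or the span exceeds $\beta_j/\delta$. If $j<J$, the span is at most $\delta\beta_{j+1}$, and we also discard the excursion if its index interval contains a $(j+1)$-grid point. This has probability at most $6\delta$. Indeed, the $b$ offsets of that grid have representatives in $[0,2\beta_{j+1})$ that are spaced at least $\beta_{j+1}/b$ apart.

Replace each discarded excursion by steps, at cost at most $\lambda$ times its span. Replace each remaining one by steps to the nearest $j$-grid points and one jump between them. This adds at most $4\lambda\delta$ times its span. Treat the initial and final parts in the same way with the $J$-grid. The expected total increase is $O(\lambda\kappa^2\delta L)$. For small $\delta$, every scenario therefore has a pair $(u,a)$ for which the increase is at most $\xi L/3$.

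Now replace the jump lengths by the approximations given by the induction hypothesis, with accuracy $\xi'$. Use the distance bound $\beta_{j+1}$ inside a $(j+1)$-cell, and $\lceil4\kappa^2L\rceil$ for top jumps. The former jumps grow by at most $\xi'D$ times their span, and our walk contains only a constant number of the latter. For a small constant $\xi'$, the walk grows by at most $\xi L/3$.

*Truncation.* Let $f(I)\in\mathbb R^K$ be the distance between the ends of a cell $I$, using the steps in $I$ and the jumps of $I$ and its descendants. The interior of a cell is attached to the rest of the graph only through its ends. Hence $f(I)=\mathrm{SP}_I(f)$, where $\mathrm{SP}_I(f)$ denotes the distance in the graph formed by the jumps of $I$ and one edge of length $f(I')$ for each child $I'$.

Applying this recursion directly would lose a constant factor in $\operatorname{rad}$ at every level. We therefore limit how often it is used. Put $f_i(I)=f(I)$ on $0$-cells. On all other cells, put
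$$f_0(I)=\lambda|I|,\qquad f_i(I)=\min\Big\{\sum_{I'\text{ child of }I}f_i(I'),\ \mathrm{SP}_I(f_{i-1})\Big\}.$$
We claim that, in every coordinate,
$$f(I)\le f_i(I)\le f(I)+\lambda|I|(1-1/D)^i.$$
The lower bound and the case $i=0$ are immediate. For the upper bound, take a simple path attaining $\mathrm{SP}_I(f)$. If it uses no jump, use the first term of the minimum and induction on the level. If it uses a jump, it omits at least one child, because it has at most as many edges as $I$ has children. The children it uses then have total length at most $(1-1/D)|I|$, and the second term gives the claim by induction on $i$.

Take a large constant $i$. Compute the $x$–$y$ distance from the top jumps and the values $f_i$ of the $J$-cells, and let $g$ be the minimum over all $(u,a)$. Then $g$ satisfies (1).

*Complexity.* The formula defining $g$ has a shape that depends only on $L$. Let $\mathcal C_L$ be the set of its values when every input ranges independently over its own set. The steps range over at most $n+2$ vectors in $[0,\lambda]^K$, and the jumps over the sets given by induction.

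Let $r_{i,j}$ be the resulting value of $\operatorname{rad}$ for $f_i(I)/|I|$ on a $j$-cell. For some $R\le\log^Cn$ we have $r_{i,0},r_{0,j}\le R$ and
$$r_{i,j+1}\le r_{i,j}+C\,(r_{i-1,j}+R).$$
There are $O(\log n)$ levels, so $r_{i,j}\le(C\log n)^iR$. The final computation has constant size, which proves the lemma. ∎

*Proof of Theorem 3* Coordinates $k_1,\dots,k_\nu$ are *$\gamma$-shattered* by $\mathcal C$ if there are numbers $a_i$ such that, for every sign vector $\chi$, some $g\in\mathcal C$ satisfies $\chi_i(g(k_i)-a_i)\ge\gamma$ for all $i$. Averaging over $\chi$ gives $\nu\le\operatorname{rad}(\mathcal C)^2/\gamma^2$.

By Alon et al. [1], a subset of $[0,1]^K$ that $(\gamma/4)$-shatters at most $\nu$ coordinates has a $\gamma$-cover in the maximum norm whose size has logarithm $O((\nu+1)\log^2(2|K|/\gamma))$.

Take $\mathcal C_L$ from Lemma 1 with accuracy $\xi/3$, and keep only its vectors in $[0,(\lambda+1)L]^K$. After scaling, the cited bound gives a $(\xi L/3)$-cover of the required size. Add $\xi L/3$ to each coordinate of every vector in the cover. ∎

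## 3 Decomposition of the recourse function

The methods of [15] decompose the SSTP by stage and by scenario. We decompose it by length scale and by region. Throughout this section, $G$ has treewidth $\tau$.

### 3.1 Regular solutions

We use the rounding theorem of Goemans and Williamson [9]. If a nonnegative vector has value at least $1$ on every cut separating a vertex of a set $X$ from $r$, then a tree on $X\cup\{r\}$ of at most twice its cost can be found in polynomial time.

The forests below are directed towards their roots. Terminals, roots and vertices of in-degree at least two cut such a forest into paths, called *segments*.

**Lemma 2** *Given weights $\omega$ and a solution of cost $z$, one can compute a first stage $F$, with root component $A$, and forests $Z_k$ for all $k$ with $\omega_k>0$. The forest $Z_k$ contains $T^k$, its sources are terminals, and its roots lie in $A$. Moreover:*

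- (R1) *$|F|+\sum_k\omega_k\ell^k_F(Z_k)\le(1+O(\varepsilon))z$. In particular, $\sum_k\omega_k|Z_k|=O(z/\eta)$.*
- (R2) *$F$ and $r$ lie in a connected subgraph with $O(\lambda z)$ edges.*
- (R3) *Segments are straight. A vertex at least $a$ edges from both ends of its segment has distance at least $a/\kappa$ from all vertices of $Z_k$ outside this segment.*
- (R4) *If $\rho\ge0$ is an integer and $d(p,A)>4\rho$, the forests meeting $B(p,\rho)$ have total weight at most $W$.*

*The running time is $n^{O(\tau)}$ times a polynomial in the input size.*

We call the result a *regular solution*.

*Proof* For each scenario choose a tree $Y_k$ on $T^k$ within the given solution. Move to the second stage every first-stage edge whose users have total weight below $1/\lambda$. This does not increase the cost. Call the remaining first stage $F_0$. In $G/F_0$, the vector $\lambda\sum_k\omega_k\mathbf 1_{Y_k\setminus F_0}$ satisfies the cut constraints for all components of $F_0$. This gives (R2) for $F_0$. All edges added below belong to the root component, so (R2) is preserved.

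*Step 1.* The vector $\varepsilon\sum_k\omega_k\mathbf 1_{Y_k\setminus F_0}$ satisfies, in $G/F_0$, the cut constraints for all vertices that lie on trees of total weight above $1/\varepsilon$. Connect these vertices to $r$ in the first stage, at cost at most $2\varepsilon z$. Let $F_1$ be the new first stage and $A_1$ its root component. Keep from $Y_k$ only the path from each terminal towards $r$ up to its first vertex in $A_1$. Each edge is now used by weight at most $1/\varepsilon$. Charging $\eta$ for each use of an edge of $F_1$ thus adds at most $\varepsilon|F_1|$.

*Step 2.* Let $Z_k$ be an optimal Steiner tree for $T^k$ in $G/A_1$ under $\ell^k_{F_1}$, viewed as a forest in $G$. It is found by the standard dynamic program. Its segments are shortest paths, hence straight. If $p$ lies on a segment and $p'\in Z_k$ does not, then one of the two parts into which $p$ cuts the segment can be exchanged for a $p$–$p'$ path. Optimality gives $\eta a\le\lambda d(p,p')$, which proves (R3).

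*Step 3.* Call $B(p,\rho)$ *heavy* if $d(p,A_1)>2\rho$ and the forests meeting it have total weight above $W$. Scan the heavy balls by increasing radius. Select a ball if $B(p,2\rho)$ is disjoint from the doubled balls selected earlier.

A forest meeting a selected ball has at least $\rho+1$ edges with tails in its doubled ball. The selected radii therefore sum to at most $\sum_k\omega_k|Z_k|/W$. Take the vector $\sum_k\omega_k\mathbf 1_{Z_k}/W$. For each selected center, add the weighted average of shortest paths from the center to the forests meeting its ball. The result satisfies the cut constraints for the centers in $G/A_1$.

Connect the centers to $A_1$, at cost at most $4\sum_k\omega_k|Z_k|/W=O(\varepsilon z)$. This defines $F$ and gives (R1). The center of every heavy ball of radius $\rho$ is within $4\rho$ of a selected center, which gives (R4). ∎

### 3.2 Local subproblems

We will compare two regular solutions, possibly for different weights, and so decompose both in the same way. Let $\bar z$ be the sum of the costs of the solutions from which they were obtained. By (R2), both first stages and $r$ lie in a connected subgraph $S$ with $M=O(\lambda\bar z)$ edges.

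*Levels.* Put $\Lambda=e^{\kappa/\varepsilon}$, $\xi=\varepsilon/\kappa$ and $m=\lceil\lambda W/\varepsilon\rceil$. For a shift $u\in[0,1)$, to be chosen later, let
$$\Delta_0=0,\qquad\Delta_j=\lfloor\Lambda^{j+u}\rfloor,\qquad\rho_j=\lfloor\Delta_j/(20\kappa)\rfloor\quad(j\ge1).$$
The *levels* are the $O(\log n)$ indices $j$ with $\Delta_j<n$. Level $j$ is *trivial* if $\Delta_j\ge M$.

For a nontrivial level $j\ge1$, take equally spaced points on an Euler tour of a spanning tree of $S$, so that every vertex of $S$ is within $\xi\rho_j$ of one of them. Call this set $N_j$, and put $N_0=V(S)$. At every nontrivial level, $|N_j|\le CM/\Delta_{j+1}$.

*Regions.* Fix once and for all a rooted binary tree decomposition of width $\tau$ with $O(n)$ nodes. Assign each vertex to its topmost bag. Let $s=\lceil C_0(\tau+1)\log n\rceil$ for a sufficiently large constant $C_0$.

At a nontrivial level, process the decomposition bottom-up. Mark a node if more than $s$ points of $N_j$ are assigned to its subtree, not counting subtrees of nodes already marked. Close the marked set under lowest common ancestors, and delete all tree edges incident to marked nodes.

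Each remaining component defines a *region*, the union of its bags. The region *owns* the vertices assigned to its nodes. Its *hubs* are its vertices that also lie in another region. A component is incident to at most three deleted edges, so a region has at most $3(\tau+1)$ hubs. A path can leave a region only through a hub. There is either one region, without hubs, or there are $O(|N_j|/s)$ regions.

The *list* of a region consists of its hubs and its points of $N_j$. It has at most $4s$ entries. A trivial level has the single region $V$, with list $\{r\}$.

*Subproblems.* Consider one of the two solutions, with first stage $F$ and root component $A$. For a level $j$, a region, and any $k\in K$, start from $G$ with lengths $\ell^k$. Add a vertex $\bot$ and the following edges.

- (a) Every vertex has an edge to $\bot$ of length $\pi_j=6\lambda\Delta_{j+1}$, called a *penalty*.
- (b) Terminals of $T^k$ at distance at most $6\Delta_j$ are joined by edges of length zero.
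- (c) Every listed vertex $p$ has an edge to $\bot$ of length $\lambda d(p,A)$. Every terminal $v$ with $d(v,p)+d(p,A)\le3\Delta_j$ for some listed $p$ has an edge to $\bot$ of length zero.
- (d) An ordered pair $x,y$ of listed vertices may have one *virtual edge*, of length $g_{xy}(k)\ge d^k_F(x,y)$.

The vector $g_{xy}$ is the constant $\eta$ if $j=0$, and it belongs to the set $\mathcal G_{3\rho_j}$ of Theorem 3 if $j\ge1$. Trivial levels have no virtual edges.

The *local value* is the least length of a subgraph that connects the terminals owned by the region to $\bot$. Let $U(k)$ be the sum of the local values over all levels and regions.

Deleting the edges (c) and (d) raises a local value by at most $8s\pi_j$. To see this, pay a penalty at each listed $p$ and at one terminal within $3\Delta_j$ of $p$, if there is one. The other such terminals are joined to that terminal by (b). Consequently,

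$$\text{corresponding local values of the two solutions differ by at most }8s\pi_j.\tag{2}$$

At trivial levels they coincide.

### 3.3 Strength of the decomposition

**Proposition 1** *For every $k\in K$, including scenarios of weight zero, $R_k(F)\le U(k)$.*

*Proof* We buy edges level by level. Before level $j$, we maintain that terminals within $6\Delta_j$ of each other are connected, and that terminals within $6\Delta_j$ of $A$ are connected to $A$. This holds for $j=0$.

At level $j$, take optimal solutions of all subproblems. Buy their edges of $G$. Realize their virtual edges, and their edges from listed vertices of type (c), by paths of no greater recourse cost. The edges of length zero at terminals are realized by the invariant.

The number of components that contain a terminal but not $A$ is now at most the number of penalties paid. Each violation of the next invariant can be repaired at cost at most $\pi_j$, and each repair reduces this number. The penalties thus pay for all repairs. After the last level, every terminal is connected to $A$. ∎

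**Proposition 2** *The shift and the virtual edges can be chosen so that each of the two solutions, with its own weights $\omega$ and original cost $z$, satisfies*
$$|F|+\sum_k\omega_kU(k)\le z+O(\varepsilon)\bar z.$$

*Proof* For a scenario $k$ of positive weight, put $\varphi(v)=d(v,T^k)$. An edge of $Z_k$ belongs to *band* $j\ge1$ if the larger $\varphi$-value of its ends lies in $(\Delta_j,\Delta_{j+1}]$. It belongs to band $0$ if this value is at most $\Delta_1$.

For $j\ge1$, let $n_{kj}$ count the edges of $Z_k$ having an end with $\varphi=\Delta_j$. For uniform $u$, an integer $a\ge1$ equals some $\Delta_j$ with probability at most $1/(a\ln\Lambda)$. Hence $\mathbb E\sum_jn_{kj}\Delta_j\le2|Z_k|/\ln\Lambda$. By (R1), we can fix $u$ so that both solutions satisfy
$$\lambda\sum_k\omega_k\sum_{j\ge1}n_{kj}\Delta_j=O(\varepsilon)\bar z.\tag{3}$$

*Walks.* Fix a level $j$ and a region. From each terminal owned by the region, follow $Z_k$ up to the first vertex $v$ at which one of the following holds, checked in this order:

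1. $d(v,A)\le\Delta_j$;
2. $\varphi(v)=\Delta_{j+1}$;
3. $v$ is a hub.

These walks stay in the region. Walks of different regions share no edge, since the tail of a traversed edge is not a hub. We turn the walks into a solution of the subproblem, paying only for their edges in band $j$ and for some overhead.

At level $0$, use every traversed edge. For an edge of $F$, use a virtual edge of length $\eta$; both its ends are listed.

At a level $j\ge1$, a traversed edge outside band $j$ has both ends within $\Delta_j$ of terminals. The terminals nearest to its ends are joined by (b), so this edge is not needed.

Split band $j$ at the vertices with $\varphi\in\{\Delta_j,\Delta_{j+1}\}$, giving each incident edge its own copy of the vertex. The band falls into directed trees whose sources are such copies. Cutting also at branch vertices gives $O(n_{kj}+n_{k,j+1})$ paths, each contained in a segment. Walks enter such a path only at its first vertex. They all belong to the same region and traverse the same initial part, which we call a *run*. Join each end of a run with $\varphi=\Delta_j$ to its nearest terminal, at cost at most $\lambda\Delta_j$.

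*Ends of walks.* In case 1 there is a listed vertex $p$ with $d(v,p)+d(p,A)\le2\Delta_j$. At a trivial level take $p=r$. Otherwise, follow a shortest path from $v$ to $A$, continue to a nearest point of $N_j$, and stop at the first listed vertex. If $j\ge1$ and $\varphi(v)\le\Delta_j$, the terminal nearest to $v$ reaches $\bot$ for free. In the other situations we connect $v$ to $\bot$ through $p$, at cost at most $2\lambda\Delta_j$. This is zero if $j=0$, and is paid at most once per run if $j\ge1$.

In case 2 we pay a penalty. Over all regions there are at most $n_{k,j+1}$ such payments. By (3), these penalties, and any charge of $O(\lambda\Delta_j)$ per run, have total weighted cost $O(\varepsilon)\bar z$.

In case 3 we pay a penalty at $v$, or at its nearest terminal if $\varphi(v)\le\Delta_j$. Here $v\notin A$, so by (R4) the scenarios that stop at $v$ have weight at most $W$. At one level these penalties cost at most
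$$O(|N_j|/s)\cdot3(\tau+1)\,W\pi_j\le CM(\tau+1)/s.$$
For large $C_0$, their sum over all levels is $O(\varepsilon)\bar z$.

*Runs.* It remains to connect the two ends of each run. Pay the full $\ell^k$-length for its first $\Delta_j$ edges, and for a final part of between $\Delta_j$ and $\Delta_j+\rho_j$ edges. Choose the final part so that the rest splits into paths of exactly $\rho_j$ edges, called *hops*. A run too short for this is paid in full. The charge is $O(\lambda\Delta_j)$ per run.

A hop without edges of $F$ is used unchanged. This covers all hops at trivial levels, since their vertices have distance more than $\Delta_j\ge M$ from $r$.

For any other hop $P$, consider its subpath from the first to the last edge of $F$. There are listed vertices $x,y$ within $\xi\rho_j$ of the ends of this subpath: move towards $N_j$ and stop at the first listed vertex. We say that $P$ is *assigned* to $x$. Note that $P\subseteq B(x,2\rho_j)$ and $d(x,y)\le3\rho_j$.

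For each $x$ to which a hop of level $j$ is assigned, consider all segments that carry a hop of level at least $j$ meeting $B(x,2\rho_j)$. By (R3), each scenario has at most one such segment, because $4\rho_j<\Delta_j/\kappa$. By (R4), their total weight is at most $W$, because $d(x,A)>\Delta_j-\rho_j>8\rho_j$.

Make $m$ independent draws. Each draw selects the segment of scenario $k$ with probability $\omega_k/W$, and nothing with the remaining probability. Let $F_{j,x}$ consist of the edges of $F$ on the selected segments. It is covered by $m$ straight paths. Theorem 3, applied to $F_{j,x}$ with $L=3\rho_j$, supplies the vectors $g_{xy}$. They are valid for (d), since $F_{j,x}\subseteq F$.

Using the virtual edge from $x$ to $y$, we connect the ends of $P$ at cost at most
$$\ell^k_F(P)+O(\lambda\xi)|P|+\lambda\,|(P\cap F)\setminus F_{j,x}|.\tag{4}$$
By (R1), the second term of (4) contributes $O(\varepsilon)z$ in total.

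For the third term, let $a_j(e)$ be the weight of the scenarios that use $e$ in a hop of level $j$, and put $a_{\ge j}(e)=\sum_{i\ge j}a_i(e)$. A scenario uses $e$ in at most one hop. An edge $e\in P\cap F$ is therefore missing from $F_{j,x}$ with probability at most $\exp(-ma_{\ge j}(e)/W)$. The expected total contribution is at most
$$\lambda\sum_{e\in F}\sum_ja_j(e)\,e^{-ma_{\ge j}(e)/W}\le\lambda|F|\int_0^\infty e^{-ma/W}\,da\le\varepsilon|F|.$$
Fix draws that attain this bound.

Finally, the bands are disjoint. The first terms of (4) and the edges used at level $0$ thus cost at most $\ell^k_F(Z_k)$ in scenario $k$. Now (R1) completes the proof. ∎

## 4 Algorithmic framework

### 4.1 Scenario reduction

*Proof of Theorem 2* Let $\hat w$ be the weights of the reduced instance. If $w_k\ge1/t$, then $\hat w_k=w_k$. Otherwise $\hat w_k$ equals $1/t$ with probability $tw_k$, and is zero with the remaining probability.

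A vector of local values is determined by the two thresholds, the region, the list, the distances of the listed vertices to $A$, and the virtual edges. A region is specified by one node and at most three edges of the fixed tree decomposition. By Theorem 3, all these vectors belong to a family that is independent of the sample and has size at most $e^H$, where $H=\tau^2\log^C(n|K|)$.

Let $g\in\mathbb R^K$ be fixed, with $|g(k)|\le a$ for all $k$. The independent variables $(w_k-\hat w_k)g(k)$ have mean zero, absolute value at most $a/t$, and total variance at most $(a/t)\sum_kw_k|g(k)|$. Apply Bernstein's inequality and a union bound. With probability at least $9/10$, every difference $g$ of two members of the family satisfies
$$\sum_k(w_k-\hat w_k)g(k)\le\varepsilon\sum_kw_k|g(k)|+O\Big(\frac{H}{\varepsilon t}\Big)\|g\|_\infty.\tag{5}$$
Moreover, $\mathbb E\,\mathrm{OPT}(\hat w)\le\mathrm{OPT}(w)$, so $\mathrm{OPT}(\hat w)\le10\,\mathrm{OPT}(w)$ with probability at least $9/10$. Assume that both events hold.

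Apply Lemma 2 to the given solution of the reduced instance, and output the resulting first stage $\hat F$. For the analysis, apply Lemma 2 also to an optimal solution for $w$, obtaining $F^*$. Then $\bar z=O(\mathrm{OPT}(w))$. Let $\hat U$ and $U^*$ be the vectors given by Proposition 2.

Apply (5) to the difference of each pair of corresponding local values. A nontrivial level has at most $CM/\Delta_{j+1}$ regions. By (2), the maximum norms of the differences therefore sum to at most $CsM\log n$. More precisely, when a level has several regions there are only $O(|N_j|/s)$ of them, and when it has one region its list has $|N_j|$ entries. The proof of (2) then bounds the sum by $CM\log n$. With $t=CH\log n$ we obtain
$$(w-\hat w)\cdot(\hat U-U^*)\le\varepsilon\,w\cdot(\hat U+U^*)+\varepsilon\bar z.$$

Now write
$$|\hat F|+w\cdot\hat U=\big(|\hat F|+\hat w\cdot\hat U\big)-\big(|F^*|+\hat w\cdot U^*\big)+\big(|F^*|+w\cdot U^*\big)+(w-\hat w)\cdot(\hat U-U^*).$$
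By Proposition 2, the first bracket is at most $\mathrm{OPT}(\hat w)+O(\varepsilon)\bar z$ and the third is at most $\mathrm{OPT}(w)+O(\varepsilon)\bar z$. By Proposition 1, the second is at least $\mathrm{OPT}(\hat w)$. It follows that
$$|\hat F|+(1-\varepsilon)\,w\cdot\hat U\le(1+O(\varepsilon))\,\mathrm{OPT}(w).$$
Proposition 1, applied to $\hat F$, proves the theorem. ∎

### 4.2 Solving the reduced instance

If inflation is large, many scenarios may be retained. Only a few of them, however, have to be tracked at any one vertex.

**Proposition 3** *If all positive weights are at least $1/t$, where $t\ge1$, a $(1+2\varepsilon)$-approximate solution can be computed with $(n|K|)^{O(\tau t/\varepsilon)}$ arithmetic operations.*

*Proof* Apply Step 1 of Lemma 2 to an optimal solution. Its cost grows by a factor of at most $1+2\varepsilon$. Afterwards, every vertex outside the root component is used by at most $t/\varepsilon$ scenarios.

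We encode such solutions by vertex labels. A vertex of the root component records this fact, its depth, and, unless it is $r$, its parent edge in a first-stage tree. Any other vertex records at most $t/\varepsilon$ scenarios, with a parent edge and a depth for each. We impose three conditions.

- A first-stage parent lies in the root component and has smaller depth.
- A parent for scenario $k$ lies in the root component, or records $k$ with smaller depth.
- Each terminal of $k$ lies in the root component or records $k$.

An edge costs $1$ if it is a first-stage parent edge. Otherwise it costs $\min\{1,\sum_k\hat w_k\ell^k_e\}$, where the sum runs over the scenarios that use it as a parent edge.

Every valid labeling gives a solution of the same cost, and the solution above has a labeling of no greater cost. Each condition and each cost term involves one vertex or two adjacent vertices. There are $(n|K|)^{O(t/\varepsilon)}$ labels, so dynamic programming over a tree decomposition finds an optimal labeling. ∎

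### 4.3 Reducing the treewidth

We now return to general first-stage costs, and let $d$ denote the $c^0$-distance.

Cohen-Addad et al. [8] prove the following for every fixed $h$. Given a $K_h$-minor-free graph with positive lengths and $\delta>0$, one can embed its vertices, in randomized polynomial time, into a weighted graph $X$ such that $d_X\ge d$ always and $\mathbb E\,d_X\le(1+\delta)d$ for every pair. The treewidth of $X$ is polynomial in $1/\delta$, $\log n$, and the logarithm of the ratio between the largest and the smallest distance.

This statement concerns a single metric. The next lemma extends it to all scenario costs at once.

**Lemma 3** *Let $G$ be $K_h$-minor-free, with first-stage costs in $\{1,\dots,\Gamma\}$ and distortion at most $\lambda$. In randomized polynomial time one can construct an instance with treewidth at most $\log^C(n\Gamma)$, integer first-stage costs at most $n\Gamma$, and distortion at most $\lambda$. Its solutions map to solutions on $G$ of no greater cost, and its expected optimum is at most $(1+4\varepsilon)\mathrm{OPT}(w)$.*

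*Proof* We may assume $h\ge4$, so that subdividing edges creates no $K_h$-minor. Insert a midpoint $m_e$ into every edge, and embed the resulting graph with $\delta=\varepsilon/\lambda$.

By recursive separation, compute a rooted forest on $V(X)$ of depth at most $\log^C(n\Gamma)$ in which every edge of $X$ joins an ancestor to a descendant. Every walk in $X$ then contains a *top* vertex, which is an ancestor of all its other vertices.

For $e=\{u,v\}$, concatenate shortest paths of $X$ from $u$ to $m_e$ and from $m_e$ to $v$. This walk has length $c^0_e+x_e$, where $x_e\ge0$ and $\mathbb Ex_e\le\delta c^0_e$. Let $z_e$ be its top vertex. Name the ends $u_e,v_e$ so that $z_e$ lies between $u_e$ and $m_e$. Then
$$d_X(z_e,m_e)\le c^0_e/2+x_e-d_X(u_e,z_e).$$
For distinct edges $e,f$ we have $d_X(m_e,m_f)\ge(c^0_e+c^0_f)/2$. If $z_e=z_f$, these inequalities give
$$d(u_e,u_f)\le d_X(u_e,z_e)+d_X(u_f,z_f)\le x_e+x_f.$$
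For each top vertex $z$, choose the edge $f$ with $z_f=z$ that minimizes $x_f$, and put $\psi(z)=u_f$. Thus $d(u_e,\psi(z_e))\le2x_e$ for every $e$.

The new graph consists of $V$ and a new vertex $z'$ for each top vertex $z$. Replace $e$ by the edges $\{u_e,z_e'\}$ and $\{z'_e,v_e\}$. The first represents a shortest path of $G$ from $u_e$ to $\psi(z_e)$. The second represents the reverse path followed by $e$. In the first stage and in every scenario, give each new edge the cost of the walk it represents.

This preserves the distortion bound, and solutions map back by taking the union of these walks. Conversely, the cost of any use of $e$ grows by a factor of at most $1+4\lambda x_e/c^0_e$. This proves the bound on the expected optimum.

Place each $z'$ directly above $z$ in the rooted forest. All new edges then join ancestors to descendants, which bounds the treewidth. Finally, contract the edges of cost zero. ∎

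### 4.4 Overall framework

*Proof of Theorem 1* The algorithm has three phases.

*Preprocessing.* Set aside the scenarios with $w_k<\mu:=\varepsilon/(\lambda|K|)$. A first stage $F$ saves these scenarios at most $\varepsilon c^0(F)$ in total, so they can be served separately with a loss of at most $\varepsilon\,\mathrm{OPT}(w)$.

Let $L$ be the largest distance from $r$ to a terminal of a remaining scenario. We may assume that such terminals exist and $L>0$. The optimum of the remaining instance lies in $[\mu L,nL]$. Delete the edges of cost above $nL/\mu$, which no optimal solution uses, and keep the component of $r$. Buy a spanning forest of the edges of cost below $\varepsilon\mu L/n$, and contract it.

Scale the costs so that the smallest one is $1/\varepsilon$. Round each up to an integer, and multiply the second-stage costs of that edge by the same factor. The first-stage costs are now polynomially bounded in $n|K|$. The total loss is a factor of $1+O(\varepsilon)$.

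*Main phase.* Apply Lemma 3. By Markov's inequality, the optimum grows by a factor of $1+O(\varepsilon)$ with probability at least $9/10$. Subdivide every edge into edges of unit first-stage cost, dividing its second-stage costs equally. The size remains polynomial and the treewidth polylogarithmic.

Subdivision does not change the problem. A minimal Steiner tree uses all parts of an edge or none, and once the trees are fixed, the same stage is cheapest for all parts.

Sample scenarios as in Theorem 2, solve the reduced instance by Proposition 3, and obtain a first stage from Lemma 2. For every scenario not set aside, compute an optimal recourse by dynamic programming. Map the solution back to $G$.

*Completion.* Each scenario that was set aside is a deterministic Steiner tree instance. Regard it as an SSTP with a single scenario and equal costs in both stages. Run the first two phases on it $O(\log(2|K|))$ times and keep the best tree. With probability at least $9/10$, all these trees are $(1+O(\varepsilon))$-approximate.

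The total failure probability is at most $1/10+1/5+1/10<1/2$. Since $\tau$ and $t$ are polylogarithmic, the running time is as claimed. Rescaling $\varepsilon$ finishes the proof. ∎

## 5 Role of the assumptions

On general graphs, the deterministic Steiner tree problem is already APX-hard [3]. The following simple construction shows that the bound on the distortion is also needed.

**Proposition 4** *With unrestricted costs, the SSTP on series-parallel graphs is at least as hard to approximate as set cover.*

*Proof* Join $r$ to a vertex $v$ by one path of two edges for each set. Create a scenario with terminals $\{r,v\}$ for each element. The first edge of a path costs $1$ in the first stage and is prohibitively expensive in the second. The other edge is free in the scenarios of the elements of its set, and is prohibitively expensive in all other scenarios and in the first stage. Solutions of non-prohibitive cost correspond to set covers of the same cost. ∎

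Uncertain costs also rule out a number of samples that is independent of the instance size.

**Proposition 5** *There are series-parallel instances with $c^0\equiv1$, second-stage costs in $[1/4,4]$, one fixed pair of terminals, and $|K|\le n$, with the following property. An algorithm that learns the probabilities only from independent samples needs $\Omega(\log n)$ samples to find, with probability $1/2$, a first stage of ratio below $6/5$.*

*Proof* Join the two terminals by a path of five edges for each nonzero $i\in\mathbb F_2^q$, and let $K=\mathbb F_2^q$. In scenario $k$, the first edge of path $i$ costs $4$. Each of its other edges costs $1/4$ if $\langle i,k\rangle=0$, and $3/4$ otherwise. For a hidden index $i^*$, let $p^k$ be $\frac32\,2^{-q}$ if $\langle i^*,k\rangle=0$, and $\frac12\,2^{-q}$ otherwise.

Only first edges are worth buying in the first stage. Buying that of path $i^*$ alone gives cost $5/2$, and every other set of first edges gives cost at least $3$. A first stage of ratio below $6/5$ therefore identifies $i^*$.

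Each of the distributions has relative entropy less than one bit with respect to the uniform distribution. For uniform $i^*$, each sample thus reveals less than one bit about $i^*$. Fano's inequality shows that $\Omega(q)=\Omega(\log n)$ samples are needed. ∎

## 6 Conclusions

On minor-free graphs, the rooted SSTP with bounded distortion can be approximated to any fixed precision in randomized quasi-polynomial time, for any number of scenarios. After the treewidth has been reduced, the recourse function splits into local subproblems with short descriptions. Their values can be estimated from a sparse sample, although every scenario has its own costs.

The exponent in Theorem 1 grows very quickly with $\lambda/\varepsilon$, so the scheme is not a practical alternative to the methods of [15]. We leave open whether polynomial time is achievable under the same assumptions, and whether the result extends to Steiner forests with uncertain costs.
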